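# Linear Convergence of a Randomly Dampened Newton Iteration for Convex Functions with Minima of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy iteration of Avriel and Dauer converges quadratically near a solution with nonsingular Hessian. We supply it with a randomized step size rule and study convex functions that attain their minimum, with no assumption on the rank of the Hessian. For a convex polynomial of degree $d$ in $n$ variables, the function values converge linearly from any starting point, with high probability and with ratio at most $1-(2n)^{-C(d)}$. This ratio does not depend on the coefficients. A bound of the same form holds almost surely for the R-factor of the iterates when a convex $C^2$ function is $C^d$ and has growth of order $d$ near its minimizer. In particular, convergence is almost surely R-linear for every convex real analytic function with a minimizer. Quadratic convergence is retained when the Hessian is locally Lipschitz and nonsingular at the minimizer.

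## 1. Introduction

Let $f:R^n\to R$ be a convex $C^2$ function with gradient $F$ and Hessian $F_x$, and suppose that $f$ attains its minimum $f^*$. Avriel and Dauer [2] derived from a homotopy the iteration formula

$$x^{k+1}=x^k-\alpha_k[(1-\lambda_k)I+\lambda_kF_x(x^k)]^{-1}F(x^k).\tag{1.1}$$

Their Theorem 3.5 takes $\alpha_k=1$ and lets $\lambda_k$ tend quadratically to $1$. It shows that $(x^k,\lambda_k)$ converges locally and Q-quadratically when the Hessian at the solution is nonsingular. For the dampened formula they prove that limit points are stationary, and they obtain a linear rate, again under nonsingularity. They do not assume convexity. We show that for convex functions with a minimum of any finite order, (1.1) has a global linear rate without nonsingularity.

In Section 2 we derive a rule for $\alpha_k$. It tries the unit step and, when that fails, usually draws the step size from a heavy-tailed distribution. It uses neither $f^*$ nor the order of the minimum. Section 3 proves global convergence and recovers the quadratic rate in the nonsingular case.

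Section 4 treats convex polynomials of degree at most $d$. After an initial delay that depends only logarithmically on the data, the gap $f(x^k)-f^*$ falls below $\varepsilon$ with high probability within

$$(2n)^{C(d)}\log(1/\varepsilon)$$

iterations; Theorem 4.6 gives the exact bound. Section 5 treats convex functions that are $C^d$ and satisfy $f(x)-f^*\ge c\|x-x^*\|^d$ near the minimizer $x^*$. For these we prove that, almost surely,

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le 1-(2n)^{-C(d)}.$$

Newton's method at singular roots was studied by Griewank [11] and by Izmailov, Kurennoy and Solodov [13], who obtain linear convergence from starlike domains under a regularity condition on the singularity. Li, Fukushima, Qi and Yamashita [16] prove quadratic convergence of a regularized Newton method under an error bound that amounts to quadratic growth. Karimireddy, Stich and Jaggi [15] obtain a global linear rate when the Hessian is multiplicatively stable. For general convex functions with Lipschitz second or third derivatives, the published rates for steps of the form (1.1) are sublinear [8, 12, 18]. So are the dimension-free rates of accelerated second-order methods [7, 10].

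The closest result for (1.1) is that of Doikov, Mishchenko and Nesterov [8]. Their rate is linear or better for sufficiently smooth uniformly convex functions of degree at most four, and sublinear for higher degree. Order four is also the setting of Nesterov [20], who minimizes convex quartics at a linear rate by solving quartic subproblems, and of Davis, Drusvyatskiy and Jiang [6], who obtain a nearly linear local rate for gradient descent. To our knowledge, no earlier rule for (1.1) gives a linear rate for every finite order, or an iteration bound polynomial in $n$ for all convex polynomials of a fixed degree.

Other kinds of algorithms do converge linearly on these problems. Tensor methods use derivatives of higher order [9], and cutting plane methods maintain a localization set (see [21] for convex polynomials). Our results concern (1.1) itself, which uses one Hessian and one linear system per iteration. The step size rule carries a single number from one iteration to the next.

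## 2. Derivation of the step size rule

The unit step can be arbitrarily bad near a singular minimizer. Let $c$ be the positive root of $5c^2-12\sqrt7\,c-84=0$ and take

$$f(x)=x_1^4+cx_1^2x_2^4+x_2^8,\qquad \det F_x(x)=16c\,x_2^2(3x_1^2-\sqrt7\,x_2^4)^2 .$$

The diagonal of $F_x$ is nonnegative, so $f$ is convex. At a point $x\ne0$ with $3x_1^2=\sqrt7x_2^4$, the range of $F_x(x)$ is spanned by

$$F_x(x)(x_1/4,\;x_2/8)^T=(3F_1(x)/4,\;7F_2(x)/8)^T.$$

This range does not contain $F(x)$. Hence the undampened step becomes unbounded as $\lambda\to1$, and such points occur in every neighborhood of the minimizer.

At these points the Hessian misses curvature that is present along the step. We shall see that a random move along such a step increases, on average, a regularized determinant of the Hessian. That determinant is bounded, so the difficulty cannot persist.

We measure steps by the second difference

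$$\omega(x,h)=f(x+h)+f(x-h)-2f(x)=\int_{-1}^1(1-|t|)\,h^TF_x(x+th)h\,dt.\tag{2.1}$$

It is convex and even in $h$, and $\omega(x,0)=0$.

Put $N=2n$. Let $\xi=(\chi/n)^2$, where $\chi$ is a standard Cauchy variable conditioned on $|\chi|\le n$. The conditioning event has probability at least $1/2$, and direct integration gives

$$0\le\xi\le1,\qquad \mathbb E\,\xi\le 2/n,\qquad \mathbb P(\xi\ge N^{-2})\ge1-\frac{\arctan(1/2)}{\arctan1}>\frac13.\tag{2.2}$$

Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. The direction parameters may be any numbers such that

$$0\le1-\lambda_k\le2^{-2^k},\qquad B_k=(1-\lambda_k)I+\lambda_kF_x(x^k)\ \text{ is positive definite}.\tag{2.3}$$

One choice is $\lambda_0=1/2$, $\lambda_{k+1}=1-(1-\lambda_k)^2$, which is a rule of the type used in [2, Theorem 3.5].

Given $x^0$ and any $\delta_0>0$, iteration $k$ proceeds as follows.

i) Compute $p^k=-B_k^{-1}F(x^k)$. If $f(x^k+p^k)\le f(x^k)+\frac14F(x^k)^Tp^k$, take the *unit step* $x^{k+1}=x^k+p^k$.

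ii) If the test fails and $k$ is a power of two, take the *gradient step*, which is (1.1) with direction parameter $0$ and an exact line search.

iii) In all other cases find a positive multiple $v^k$ of $p^k$ with $\delta_k/2\le\omega(x^k,v^k)\le\delta_k$, and take the *random step* $x^{k+1}=x^k+\xi_kv^k$.

iv) With $\rho_k=f(x^k)-f(x^{k+1})$, set

$$\delta_{k+1}=\max\{(1-1/N)\delta_k,\ \rho_k/(8n)\}.$$

Every step has the form (1.1). Step ii) is a spacer step in the sense of [17]. The choices of $\lambda_k$ and $v^k$ are assumed to be measurable functions of $\xi_0,\dots,\xi_{k-1}$. We shall often use

$$\delta_{k+1}\ge\max\{1/2,\,e^{-1/n}\}\,\delta_k.\tag{2.4}$$

Unless stated otherwise, $f$ has a unique minimizer $x^*$. Its level sets are then compact, and the line searches in ii) and iii) have solutions.

Uniqueness is no restriction when $f$ is real analytic. If the set of minimizers contains a segment, it contains the whole line, so it is an affine space with some direction space $L$. By convexity $f$ is invariant under translations in $L$. The iteration then stays in $x^0+L^\perp$ and coincides with the iteration for the restriction of $f$ to that space, which has a unique minimizer. All estimates below use $n$ only as an upper bound for the dimension, so they apply to this restriction.

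## 3. Convergence for the general convex case

A random step may increase $f$. We therefore follow the quantity

$$V_k=f(x^k)-f^*+4n\delta_k .$$

**Proposition 3.1.** *For every $k$ we have $V_k-V_{k+1}\ge\max\{\delta_k,\rho_k/2\}$. At a random step,*

$$\rho_k\ge-\xi_kF(x^k)^Tv^k-\delta_k.\tag{3.1}$$

*Proof.* At a random step put $h=\xi_kv^k$. Then $\omega(x^k,h)\le\delta_k$ and $f(x^k-h)\ge f(x^k)-F(x^k)^Th$, which give (3.1). Since $F(x^k)^Tv^k\le0$, and the other two kinds of step do not increase $f$, we always have $\rho_k\ge-\delta_k$.

If the first term attains the maximum in iv), then $V_k-V_{k+1}=\rho_k+2\delta_k$. Otherwise $\rho_k>0$ and $V_k-V_{k+1}=\rho_k/2+4n\delta_k$. The assertion holds in both cases. □

Thus all iterates lie in the compact convex set $\mathcal L=\{x:f(x)-f^*\le V_0\}$.

**Theorem 3.2.** *Let $f$ be convex and $C^2$, with a unique minimizer $x^*$. For every realization of $\{\xi_k\}$ we have $V_k\to0$ and $x^k\to x^*$.*

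*If in addition $F_x(x^*)$ is nonsingular and $F_x$ is Lipschitz near $x^*$, then eventually every step is a unit step and*

$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^2+(1-\lambda_k)\|x^k-x^*\|\big).\tag{3.2}$$

*Proof.* Proposition 3.1 gives $\delta_k\to0$ and $\limsup\rho_k\le0$. Let $\sigma\ge1$ bound $\|F_x\|$ on $\mathcal L$. When $k$ is a power of two, the step is a unit step or a gradient step, and in either case $\rho_k\ge\|F(x^k)\|^2/(4\sigma)$. Along these indices $F(x^k)\to0$, so $f(x^k)\to f^*$ by convexity. Since $V_k$ is monotone, $V_k\to0$, and hence $x^k\to x^*$.

In the nonsingular case $B_k\to F_x(x^*)$ and $p^k\to0$. Taylor's formula gives

$$f(x^k+p^k)-f(x^k)=(\tfrac12+o(1))F(x^k)^Tp^k,$$

so the test in i) is eventually passed. With $e=x^k-x^*$ we then have

$$B_k(x^{k+1}-x^*)=[F_x(x^k)e-F(x^k)]+(1-\lambda_k)(I-F_x(x^k))e,$$

which proves (3.2). □

If $1-\lambda_k=2^{-2^k}$, then (3.2) gives the Q-quadratic convergence of $(x^k,\lambda_k)$ found in [2]. If $1-\lambda_k=O(\|F(x^k)\|)$, it gives that of $x^k$ itself.

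## 4. Convergence for polynomials

Fix an integer $d\ge2$. The letter $C$, with or without a subscript, denotes positive constants that depend only on $d$. A quantity is *polynomially bounded* if it is at most $N^C$. We repeatedly use the equivalence of all norms on the univariate polynomials of degree at most $d$.

For $\delta>0$ define

$$S(x,\delta)=\{h:\omega(x,h)\le\delta\}.$$

This is a compact convex symmetric neighborhood of $0$. It is a symmetric version of the sections used in the theory of the Monge–Ampère equation [5].

Let $\kappa\in(0,1]$ be a tolerance, to be fixed in Proposition 4.4. We call the pair $(x,\delta)$ *tame* if there is a polynomial $P$ of degree at most $d$ such that, with $S=S(x,\delta)$,

$$\big|u^T[\delta^{-1}F_x(x+h)-\nabla^2P(h)]u\big|\le\kappa\qquad(u\in S,\ h\in2S).\tag{4.1}$$

If $f$ is a polynomial of degree at most $d$, every pair is tame. The tolerance is needed only for Section 5.

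**Proposition 4.1.** *Let $(x,\delta)$ be tame, with $S$ and $P$ as in (4.1).*

*(i) For $j\ge2$, $h\in2S$ and $u_1,\dots,u_j\in S$ we have $|D^jP(h)[u_1,\dots,u_j]|\le C$. Also $u^TF_x(x)u\le C\delta$ for $u\in S$.*

*(ii) For $v\in S$ and $0\le t\le1$ we have $S(x+tv,\delta)\supset(1+2\kappa+Ct)^{-1}S$.*

*(iii) There is $\kappa_0\in(0,1]$, depending only on $d$, such that if $\kappa\le\kappa_0$, $x=x^*$ and $\omega(x^*,e)=\delta$, then*

$$e^TF_x(x^*+e)e\le C_0\,(f(x^*+e)-f^*).$$

*Proof.* For $u\in S$ put $a(t)=u^T\nabla^2P(tu)u$. By (2.1), (4.1) and convexity,

$$\int_{-1}^1(1-|t|)|a(t)|\,dt\le1+\kappa.$$

The coefficients of $a$ are therefore bounded, so $|D^jP(0)[u,\dots,u]|\le C$ for $j\ge2$. Since $S$ is convex and symmetric, polarization extends this bound to distinct arguments in $S$. Taylor's formula extends it to $h\in2S$. Together with (4.1) this proves (i).

For $u\in S$, formulas (2.1) and (4.1) and the bound on $D^3P$ give

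$$\omega(x+tv,u)\le\omega(x,u)+(2\kappa+Ct)\delta\le(1+2\kappa+Ct)\delta .$$

Part (ii) follows from the convexity of $\omega(x+tv,\cdot)$.

For (iii) put $\psi(t)=\delta^{-1}e^TF_x(x^*+te)e\ge0$ and $\Delta=f(x^*+e)-f^*$. Then $\int_0^1(1-t)\psi(t)\,dt=\Delta/\delta$. On $[-1,1]$ the function $\psi$ is within $\kappa$ of a polynomial of degree at most $d$, so

$$\max_{[-1,1]}\psi\le C(\Delta/\delta+\kappa).$$

By (2.1) this maximum is at least $1$. If $C\kappa\le1/2$, it is therefore at most $2C\Delta/\delta$. Taking $t=1$ proves (iii). □

The next proposition is the central step. It says that if the curvature in a direction is very small at a point, but not along the segment in that direction, then a regularized determinant of the Hessian grows within a very short distance. The proof uses Markov's inequality [3]: a real polynomial $q$ of degree at most $D$ satisfies $\max|q'|\le(D^2/\tau)\max|q|$, both maxima being taken over $[-\tau,\tau]$.

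**Proposition 4.2.** *Let $b\ge1$ depend only on $d$. There are numbers $0<\gamma_0\le\theta_1\le\dots\le\theta_d\le1$, depending only on $n$, $d$ and $b$, such that $1/\gamma_0$ is polynomially bounded and the following holds.*

*Let $P$ be a polynomial of degree at most $d$ in at most $n$ variables, and let $\|v\|\le N$. Suppose that on $\{tv+u:|t|\le1,\ \|u\|\le1\}$ the Hessian of $P$ is positive semidefinite and $\|D^jP\|\le N^b$ for all $j\ge2$. Put*

$$A(t)=\nabla^2P(tv),\qquad a(t)=v^TA(t)v,\qquad q_\theta(t)=\frac{\det(\theta I+A(t))}{\det(\theta I+A(0))}.$$

*If $a(0)\le\gamma_0$ and $\max_{[-1,1]}a\ge1/2$, then $q_{\theta_m}(t)>2$ for some $m$ and some real $t$ with $|t|\le N^{-b}$.*

*Proof.* We write $\lesssim$ for an inequality up to a polynomially bounded factor that does not depend on $\theta$, $P$ or $v$. Put $w(t)=A(t)v$. Subscripts on $a$, $w$, and on the functions $G$, $y$ below, denote Taylor coefficients at $t=0$. All coefficients of $a$ and $w$ are $\lesssim1$ in norm.

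We first show that

$$\|w(0)\|\lesssim\sqrt{a(0)},\qquad\|w'(t)\|\lesssim\sqrt{a(t)}\quad(|t|\le1).\tag{4.2}$$

The first bound follows from $\|A(0)v\|^2\le\|A(0)\|\,a(0)$. The second is a local form of the bound on the third derivative of a convex function used by Nesterov [19]. For a unit vector $u$, the function $\psi(s)=v^T\nabla^2P(tv+su)v$ is nonnegative on $[-1,1]$. Both $\psi$ and $|\psi''|$ are at most $\ell=N^{b+2}$ there, so

$$s|\psi'(0)|\le a(t)+\ell s^2/2\qquad(0<s\le1).$$

Take $s=\sqrt{a(t)/\ell}$, or let $s\to0$ if $a(t)=0$. Since $\psi'(0)=u^Tw'(t)$ by the symmetry of $D^3P$, this proves (4.2).

Now let $0<\theta\le1$ be such that $q_\theta\le2$ on $[-N^{-b},N^{-b}]$. We claim that there is a polynomially bounded $\Lambda\ge1$, independent of $\theta$, $P$ and $v$, such that for $1\le m\le d$

$$|a_j|\le\theta^{2d}\ \text{ for all }j<m\quad\Longrightarrow\quad|a_m|\le\Lambda\theta.\tag{4.3}$$

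Put $G(t)=\theta(\theta I+A(t))^{-1}$. For $|t|\le1$ we have $q_\theta(t)>0$ and $\|G(t)\|\le1$. By Cramer's rule, $q_\theta$ and $q_\theta G$ are polynomials of degree at most $nd$, and both are bounded by $2$ on $[-N^{-b},N^{-b}]$. Apply Markov's inequality repeatedly to $q_\theta$ and to $u^Tq_\theta Gu'$ for unit vectors $u,u'$. It shows that their coefficients of order at most $d$ are $\lesssim1$ in absolute value. Since $q_\theta(0)=1$, division of power series gives $\|G_j\|\lesssim1$ for $j\le d$.

Assume the hypothesis of (4.3). For $|t|\le\theta^2$ we have $a(t)\lesssim\theta^{2m}$, and so $\|w'(t)\|\lesssim\theta^m$ by (4.2). The polynomial $w'$ has degree at most $d$, whence $\|w_i\|\theta^{2(i-1)}\lesssim\theta^m$ for $i\ge1$. Also $\|w_0\|\lesssim\theta^d\le\theta^2$. Therefore

$$\|w_i\|\lesssim\theta^2\qquad(0\le i\le m/2).$$

The vector $y(t)=(\theta I+A(t))^{-1}w(t)$ can be written in two ways:

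$$y=v-Gv=\theta^{-1}Gw.$$

The first gives $\|y_j\|\lesssim1$ for $j\le d$. The second gives $\|y_j\|\lesssim\theta$ for $j\le m/2$. Moreover $a=v^T(\theta I+A)y=\theta v^Ty+w^Ty$, so

$$a_m=\theta v^Ty_m+\sum_{i+j=m}w_i^Ty_j.$$

Every term of the sum has $i\le m/2$ or $j\le m/2$. Hence $|a_m|\lesssim\theta$, which is (4.3).

Set $\gamma_d=1/(4d+4)$, and for $m=d,\dots,1$ define

$$\theta_m=\gamma_m/\Lambda,\qquad\gamma_{m-1}=\theta_m^{2d}.$$

Then $\gamma_{m-1}\le\theta_m\le\gamma_m$, and $1/\gamma_0$ is polynomially bounded. If the conclusion failed, (4.3) would apply to every $\theta_m$. Starting from $0\le a_0\le\gamma_0$, induction on $m$ would give $|a_j|\le\gamma_m$ for all $j\le m$. Then $\max_{[-1,1]}a\le(d+1)\gamma_d=1/4$, a contradiction. □

The distribution of $\xi$ is chosen so that this growth is seen in expectation while the other zeros of the determinant cost little. Logarithmic potentials were used to design random step sizes, for a different purpose, by Altschuler and Parrilo [1].

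**Proposition 4.3.** *Let $q$ be a polynomial of degree at most $nd$ with $q(0)=1$. Then $\mathbb E\log|q(\xi)|\ge-4d\log N$. If $|q(t)|>2$ for some $|t|\le N^{-b}$, then*

$$\mathbb E\log|q(\xi)|\ge(b-2-4d)\log N.$$

*Proof.* Write $q(t)=\prod_j(1-t/z_j)$. Fix a zero $z$, and choose $\zeta$ with $\zeta^2=n^2z$ and $\operatorname{Im}\zeta\ge0$. For an unconditioned standard Cauchy variable $\chi$, Poisson's formula for the half-plane gives $\mathbb E\log|\chi\pm\zeta|=\log|\zeta+i|$. Hence

$$\mathbb E\log|1-\chi^2/\zeta^2|=\log\frac{|\zeta+i|^2}{|\zeta|^2}\ge\log(1+|\zeta|^{-2})=:\ell .$$

On the event $|\chi|>n$ the integrand is at most $\ell+2\log|\chi|$, and

$$\mathbb E[\log|\chi|;\ |\chi|>n]\le\frac2\pi\int_n^\infty\frac{\log s}{s^2}\,ds=\frac{2(1+\log n)}{\pi n}.$$

Remove this event and divide by $\mathbb P(|\chi|\le n)\ge1/2$. We obtain

$$\mathbb E\log|1-\xi/z|\ge\ell-\frac{8(1+\log n)}{\pi n}\ge\ell-\frac{4\log N}n .$$

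Summing over the zeros gives

$$\mathbb E\log|q(\xi)|\ge\log\Big(1+n^{-2}\sum_j|z_j|^{-1}\Big)-4d\log N.$$

This proves the first assertion. For the second, the inequality $|q(t)|\le\exp(|t|\sum_j|z_j|^{-1})$ shows that $\sum_j|z_j|^{-1}\ge N^b\log2\ge N^b/4$. □

We now define the potential. Logarithmic determinants are a familiar tool in the analysis of quasi-Newton updates [4]; here we apply one to the true Hessian. Let $\mathcal E(x,\delta)$ be the set of positive semidefinite matrices $E$ such that $E^{1/2}$ maps the unit ball $\mathbb B$ into $S(x,\delta)$. Equivalently,

$$u^TEu\le\max_{h\in S(x,\delta)}(u^Th)^2\quad\text{for all }u,$$

so $\mathcal E(x,\delta)$ is compact and convex. By John's theorem [14] it contains a positive definite $E_0$ with $S(x,\delta)\subset\sqrt n\,E_0^{1/2}\mathbb B$. With the numbers $\theta_m$ of Proposition 4.2, put

$$\Psi(x,\delta)=\max_{E\in\mathcal E(x,\delta)}\ \sum_{m=1}^d\log\det\Big(I+\frac{EF_x(x)}{\theta_m\delta}\Big).\tag{4.4}$$

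This function is nonnegative. It is continuous because $S(x,\delta)$ depends continuously on $(x,\delta)$.

**Proposition 4.4.** *One can choose $b=b(d)$, a tolerance $\kappa=\kappa(n,d)\in(0,\kappa_0]$, a number $\gamma=\gamma(n,d)>0$ with $1/\gamma$ polynomially bounded, and $\Gamma=Cn\log N$, so that the following hold.*

*(i) If $(x,\delta)$ is tame, then $\Psi(x,\delta)\le\Gamma-2d$.*

*(ii) If $\delta'\ge e^{-1/n}\delta$, then $\Psi(x,\delta')+nd\log(\delta'/\delta)\ge\Psi(x,\delta)-2d$.*

*(iii) If $(x,\delta)$ is tame, $\delta/2\le\omega(x,v)\le\delta$ and $v^TF_x(x)v\le\gamma\delta$, then*

$$\mathbb E\,\Psi(x+\xi v,\delta)\ge\Psi(x,\delta)+2d+1.$$

*Proof.* Given $b$, set $\gamma=\gamma_0/2$ and $\kappa=\min\{\kappa_0,\gamma_0/(4N^2)\}$. We choose $b$ at the end. For a positive semidefinite matrix $A$ and $0<s\le1$ we have

$$\log\det(I+sA)\ge\log\det(I+A)+n\log s.\tag{4.5}$$

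For a tame pair and $E\in\mathcal E(x,\delta)$, Proposition 4.1(i) gives $\|E^{1/2}F_x(x)E^{1/2}\|\le C\delta$. Thus $\Psi\le nd\log(1+C/\gamma_0)$, which proves (i).

For (ii) put $s=\delta'/\delta$. If $s\ge1$, then $\mathcal E(x,\delta')\supset\mathcal E(x,\delta)$. If $s<1$, then $S(x,\delta')\supset sS(x,\delta)$, so $\mathcal E(x,\delta')\supset s^2\mathcal E(x,\delta)$. In both cases (4.5) gives $\Psi(x,\delta')\ge\Psi(x,\delta)-nd|\log s|$, and (ii) follows.

For (iii) let $E_*$ attain the maximum in (4.4), and put $E=(1-1/N)E_*+E_0/N$. The sum in (4.4) is monotone in $E$, so by (4.5) its value at this $E$ is at least $\Psi(x,\delta)-d$. Make the linear change of variables that turns $E$ into $I$. It leaves the determinants in (4.4) unchanged, and in the new variables

$$\mathbb B\subset S(x,\delta)\subset N\mathbb B,\qquad\|v\|\le N.$$

Add $\kappa\|h\|^2/2$ to the polynomial in (4.1), and call the result $P$. Its Hessian is positive semidefinite on $2S(x,\delta)$. By Proposition 4.1(i), its derivatives of order at least two are bounded there by a constant $C_1$ that does not depend on $b$. Put $H(t)=\delta^{-1}F_x(x+tv)$ and $A(t)=\nabla^2P(tv)$. Then

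$$H(t)\preceq A(t)\preceq H(t)+2\kappa I\qquad(|t|\le1).\tag{4.6}$$

Consequently $a(t)=v^TA(t)v$ satisfies $a(0)\le\gamma+2\kappa N^2\le\gamma_0$, and $\max_{[-1,1]}a\ge1/2$ by (2.1). If $2^b\ge C_1$, Proposition 4.2 applies, and Proposition 4.3 yields

$$\sum_{m=1}^d\mathbb E\log q_{\theta_m}(\xi)\ge(b-2-4d^2)\log N.$$

Since $n\log(1+2\kappa/\theta_m)\le1$, inequality (4.6) gives

$$\log\det(I+H(\xi)/\theta_m)\ge\log\det(I+H(0)/\theta_m)+\log q_{\theta_m}(\xi)-1.$$

By Proposition 4.1(ii), the matrix $(1+2\kappa+C\xi)^{-2}I$ belongs to $\mathcal E(x+\xi v,\delta)$. Using (4.5) once more, we obtain

$$\Psi(x+\xi v,\delta)\ge\Psi(x,\delta)-2d+\sum_{m=1}^d\log q_{\theta_m}(\xi)-2nd(2\kappa+C\xi).$$

By (2.2), the expected increase of $\Psi$ is at least $(b-2-4d^2)\log N-C_2$, where $C_2$ does not depend on $b$. Since $N\ge2$, a large enough $b=b(d)$ makes this at least $2d+1$. □

These constants are fixed from now on. Call a level $\bar V\in(0,\infty]$ *admissible* if, for every $x$ with $f(x)-f^*\le\bar V$,

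- the pair $(x,\delta)$ is tame for all finite $\delta\in(0,\bar V]$, and
- the pair $(x^*,\omega(x^*,x-x^*))$ is tame when $x\ne x^*$.

Let $r_0$ be the largest distance from a point of $\mathcal L$ to the set of minimizers, and put

$$k_0=1+\lceil\log_2\log_2(2+r_0^2/\delta_0)\rceil .$$

From (2.3), (2.4) and $2^k-k\ge2^{k-1}$ we get

$$(1-\lambda_k)\|x^k-x^*\|^2\le\delta_k\qquad(k\ge k_0).\tag{4.7}$$

**Proposition 4.5.** *There is a polynomially bounded $M=M(n,d)$ with the following property. Let $\bar V$ be admissible, and let $k_1$ be the first $k\ge k_0$ with $V_k\le\bar V$. For each integer $j\ge M$, with probability at least $1-e^{-j/M}$,*

$$M\log\frac{V_{k_1}}{V_{k_1+j}}\ge j-4nd\log\frac{V_{k_1}}{\delta_{k_1}}.\tag{4.8}$$

*Proof.* The index $k_1$ is a stopping time, and it is finite by Theorem 3.2. Since $\Gamma/n=C\log N$, we can choose a polynomially bounded $X\ge\max\{8n,16(C_0+1)\}$ such that

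$$\frac1{8n}\left(N^{-2}\sqrt{\frac{\gamma X}{4(C_0+1)}}-1\right)\ge\exp\frac{3(\Gamma+1)}{nd}.\tag{4.9}$$

Put $K=X(\Gamma+1)$ and

$$Z_k=\Psi(x^k,\delta_k)+nd\log(\delta_k/V_k)-K\log V_k .$$

Let $k\ge k_1$. Since $V_k$ is monotone, both $(x^k,\delta_k)$ and $(x^{k+1},\delta_k)$ are tame. Proposition 4.4(i) and (2.4) give

$$Z_{k+1}-Z_k\ge-\Gamma+nd\log^+(\delta_{k+1}/\delta_k)+K\log(V_k/V_{k+1}).\tag{4.10}$$

Suppose that $k$ is not a power of two. We construct a random variable $Y_k\le Z_{k+1}-Z_k$ with values in $[-\Gamma,3\Gamma]$, whose expectation given $\xi_0,\dots,\xi_{k-1}$ is at least $1$. There are four cases, and which one occurs is known before $\xi_k$ is drawn.

*Case 1: $V_k\le X\delta_k$.* Proposition 3.1 gives $V_{k+1}\le(1-1/X)V_k$. By (4.10) we may take $Y_k=1$.

In the remaining cases $V_k>X\delta_k$, so the gap $\Delta=f(x^k)-f^*$ satisfies $\Delta\ge V_k/2\ge\delta_k$. Put $g=F(x^k)$, $e=x^k-x^*$ and $\nu=(g^TB_k^{-1}g)^{1/2}$. By (4.7) and Proposition 4.1(iii), $e^TB_ke\le(C_0+1)\Delta$. Since $\Delta\le g^Te\le\nu\,(e^TB_ke)^{1/2}$, it follows that

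$$\nu^2\ge\frac{V_k}{2(C_0+1)}.\tag{4.11}$$

*Case 2: a unit step is taken.* Then $V_k-V_{k+1}\ge\rho_k/2\ge\nu^2/8\ge V_k/X$. Again we may take $Y_k=1$.

*Case 3: a random step is taken and $(v^k)^TF_x(x^k)v^k>\gamma\delta_k$.* The vector $v^k$ is a positive multiple of $-B_k^{-1}g$, and $\lambda_k\ge1/2$. By (4.11),

$$-g^Tv^k=\nu\,\big((v^k)^TB_kv^k\big)^{1/2}\ge\delta_k\sqrt{\frac{\gamma X}{4(C_0+1)}} .$$

If $\xi_k\ge N^{-2}$, then (3.1), step iv) and (4.9) give $nd\log(\delta_{k+1}/\delta_k)\ge3(\Gamma+1)$. By (4.10) and (2.2) we may take

$$Y_k=-\Gamma+3(\Gamma+1)\mathbf 1\{\xi_k\ge N^{-2}\}.$$

This is at most $3\Gamma$ because $\Gamma\ge2d\ge4$.

*Case 4: a random step is taken and $(v^k)^TF_x(x^k)v^k\le\gamma\delta_k$.* Take

$$Y_k=\Psi(x^{k+1},\delta_k)-\Psi(x^k,\delta_k)-2d .$$

Parts (i), (ii) and (iii) of Proposition 4.4 give, respectively, the range of $Y_k$, the inequality $Y_k\le Z_{k+1}-Z_k$, and the bound on its expectation.

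When $k$ is a power of two, set $Y_k=1$. Then $Z_{k+1}-Z_k\ge Y_k-2\Gamma$ by (4.10). There are at most $1+\log_2j$ such indices among any $j$ consecutive ones.

The Azuma–Hoeffding inequality states that a sum of $j$ martingale differences, each conditionally confined to an interval of length $l$, is below $-s$ with probability at most $\exp(-2s^2/(jl^2))$. Hence, with probability at least $1-\exp(-j/(32\Gamma^2))$, we have $Y_{k_1}+\dots+Y_{k_1+j-1}\ge j/2$, and so

$$Z_{k_1+j}-Z_{k_1}\ge j/2-2\Gamma(1+\log_2j).$$

On the other hand, $0\le\Psi\le\Gamma$ and $\delta_k\le V_k$ give

$$Z_{k_1+j}-Z_{k_1}\le\Gamma+nd\log(V_{k_1}/\delta_{k_1})+K\log(V_{k_1}/V_{k_1+j}).$$

For $j\ge1024\Gamma^2$ we have $2\Gamma(2+\log_2j)\le8\Gamma\sqrt j\le j/4$. Thus (4.8) holds with $M=\max\{4K,1024\Gamma^2\}$. □

The bound for polynomials follows at once.

**Theorem 4.6.** *For each $d\ge2$ there is a constant $C(d)$ with the following property. Let $f$ be a convex polynomial of degree at most $d$ on $R^n$ that has a minimizer. Let $x^0$ and $\delta_0>0$ be arbitrary, and put $V_0=f(x^0)-f^*+4n\delta_0$. If $0<\varepsilon\le V_0$ and $0<\eta<1$, then with probability at least $1-\eta$ the iterates of Section 2 satisfy $f(x^k)-f^*\le\varepsilon$ for all*

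$$k\ge(4d+1)k_0+(2n)^{C(d)}\Big(\log\frac{V_0}\varepsilon+\log\frac{V_0}{\delta_0}+\log\frac1\eta\Big).\tag{4.12}$$

*Proof.* By Section 2 we may assume that the minimizer is unique. Every pair is tame, so $\bar V=\infty$ is admissible and $k_1=k_0$. By (2.4),

$$4nd\log(V_{k_0}/\delta_{k_0})\le4nd\log(V_0/\delta_0)+4dk_0 .$$

Let $T$ be the sum of the three logarithms in (4.12). Each is nonnegative, and $T\ge\log4>1$. Apply Proposition 4.5 with $j=4dk_0+\lceil(M+4nd)T\rceil$. With probability at least $1-\eta$ it gives $V_{k_0+j}\le\varepsilon$. Since $V_k$ is monotone and $M+4nd$ is polynomially bounded, the theorem follows. □

*Remark.* Apart from the initial gap, the coefficients of $f$ enter (4.12) only through the double logarithm $k_0$, whose sole purpose is (4.7). If $F_x$ is everywhere positive definite and $\lambda_k\equiv1$, we may take $k_0=0$, however ill conditioned the Hessians are. The line searches need only $O(d)$ values of $f$ per iteration, since $d+1$ values determine $f$ on a line.

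## 5. Minima of finite order and discussion of the results

Near a minimum of finite order, a smooth convex function is close to its Taylor polynomials in the sense of (4.1).

**Proposition 5.1.** *Let $f$ be convex and $C^2$ on $R^n$. Suppose that near a minimizer $x^*$ it is of class $C^d$, $d\ge2$, and satisfies*

$$f(x)-f^*\ge c\|x-x^*\|^d\tag{5.1}$$

*for some $c>0$. Then there is an admissible level $\bar V>0$.*

*Proof.* Convexity and (5.1) make the minimizer unique. For a unit vector $u$, the numbers $D^jf(x^*)[u,\dots,u]$, $2\le j\le d$, cannot all vanish, since otherwise $f(x^*+tu)-f^*=o(|t|^d)$. By compactness and continuity there are $c_1>0$ and a closed ball $U$ about $x^*$ such that

$$\max_{2\le j\le d}|D^jf(x)[u,\dots,u]|\ge c_1\qquad(x\in U,\ \|u\|=1).$$

Let $T_x(h)$ be the Taylor polynomial of degree $d$ of $f(x+h)$. After shrinking $U$ if necessary, we have, uniformly for $x\in U$,

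$$\|F_x(x+h)-\nabla^2T_x(h)\|=o(\|h\|^{d-2})\qquad(h\to0).\tag{5.2}$$

The integrand in (2.1) equals its absolute value. Equivalence of norms and (5.2) therefore give

$$\omega(x,ru)\ge C^{-1}\max_{2\le j\le d}r^j|D^jf(x)[u,\dots,u]|-o(r^d)\ge c_2r^d$$

for some $c_2>0$, all $x\in U$, all unit vectors $u$ and all small $r>0$.

For small $\delta$, the convex set $S(x,\delta)$ thus lies in the ball of radius $r_\delta=(\delta/c_2)^{1/d}$. With $P=T_x/\delta$, the left side of (4.1) is $o(r_\delta^d)/\delta=o(1)$ as $\delta\to0$, uniformly on $U$. Hence all pairs with $x\in U$ and $\delta$ small are tame.

Finally, the level sets of $f$ shrink to $x^*$, and $\omega(x^*,x-x^*)\to0$ as $x\to x^*$. Every sufficiently small $\bar V$ is therefore admissible. □

As in [2], let $R_1\{x^k\}=\limsup\|x^k-x^*\|^{1/k}$ denote the R-factor of the iterates.

**Theorem 5.2.** *Under the hypotheses of Proposition 5.1, for every $x^0\in R^n$ and $\delta_0>0$ the iterates of Section 2 converge to $x^*$, and almost surely*

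$$R_1\{x^k\}\le1-(2n)^{-C(d)},$$

*where $C(d)$ depends only on $d$.*

*Proof.* Convergence was shown in Theorem 3.2. By Propositions 5.1 and 4.5 and the Borel–Cantelli lemma, (4.8) holds almost surely for all large $j$. Hence $\limsup V_k^{1/k}\le e^{-1/M}$. By (5.1), $\|x^k-x^*\|\le(V_k/c)^{1/d}$ for large $k$. Thus $R_1\{x^k\}\le e^{-1/(dM)}$, and $M$ is polynomially bounded. □

**Corollary 5.3.** *Let $f:R^n\to R$ be convex and real analytic, and suppose that it has a minimizer. From every starting point the iterates of Section 2 converge to a minimizer, and almost surely the convergence is at least R-linear.*

*Proof.* Reduce to a unique minimizer as in Section 2. The Łojasiewicz inequality states that near an isolated zero the absolute value of a real analytic function is at least a positive constant times a power of the distance to that zero. Applied to $f-f^*$, it gives (5.1) for some integer $d\ge2$, and Theorem 5.2 applies. □

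For this rule the rate cannot be improved from linear to superlinear. If $f(x)=x^4$ on $R$, $x^0\ne0$ and $\lambda_k\equiv1$, every unit step is accepted and $x^{k+1}=\frac23x^k$.

Some dependence on $n$ in Theorem 4.6 is unavoidable for every choice of the parameters in (1.1). This is seen from a chain function of the kind used in [19],

$$f(x)=(x_1-1)^4+\sum_{i=1}^{n-1}(x_{i+1}-x_i)^4,\qquad x^0=0.$$

If $x$ is supported on the first $k$ coordinates, then $F(x)$ and $F_x(x)$ are supported on the first $k+1$. Hence the last coordinate of $x^k$ is zero for $k<n$. Jensen's inequality then gives $f(x^k)\ge n^{-3}$, whereas $f(x^0)=1$ and $f^*=0$.

The exponent $C(d)$ produced by the proof is very large, because the recursion in Proposition 4.2 raises its thresholds to the power $2d$ at each of $d$ stages. The theorems therefore establish a linear rate and a polynomial dependence on the dimension, but not a practical iteration count. We do not know the best exponent, or whether a comparably simple deterministic rule has the same properties. Convexity is used throughout the argument, and the nonconvex singular case is not covered.
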